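\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,booktabs}
\usepackage{amsthm,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Fitting Periodic Streams to Poisson Vessel Arrivals:\\
A Fourth-Root Barrier from Prime Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic lock schedules are computed from a description of the traffic by regular streams of vessels. Golak, Grigoriev, van Lent and van der Zanden obtain this description by matching $n$ observed arrivals to streams whose periods divide the observation horizon. We ask how many streams are needed to reach an average deviation of $\varepsilon$ mean inter-arrival times when the arrivals are independent and uniform, that is, Poisson with a given total. Our bounds hold for large $n$, with any prescribed probability below one.

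The answer has a jump. For $\varepsilon$ between a large multiple of $n^{1/4}$ and a small multiple of $\sqrt n$, the number of streams is $\Theta(\sqrt n\log(\sqrt n/\varepsilon))$. For $n^\delta\le\varepsilon\le n^{1/4}/\log^2n$, with $\delta>0$ fixed, it is $n/(\varepsilon\log n)$ up to a factor $O(\log\log n)$. Hence the best fit stays at $n^{1/4}$, up to logarithmic factors, while the number of streams grows from order $\sqrt n\log n$ to $n^{3/4}$.

The barrier comes from fluctuations of the traffic at prime frequencies, and it disappears if periods need not divide the horizon. In that case $n/\varepsilon^2$ streams, up to logarithmic factors, are necessary and sufficient for $n^\delta\le\varepsilon\le n^{1/4}$.
\end{abstract}

\section{Introduction}

A lock that follows a periodic schedule is easy to operate, and skippers can plan their voyages around it. The vessels themselves, however, arrive irregularly. Golak, Grigoriev, van Lent and van der Zanden~\cite{golak} bridge this gap in two steps. They first replace the observed arrivals by the closest union of $k$ regular streams, which they call the \emph{periodic matching problem}. They then optimise the lock operations for these streams. The second step sees the traffic only through the first, so the quality of the fit matters.

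A planner who finds the fit too poor has an obvious remedy, which is to add streams. With one stream per vessel the fit is perfect. In this work, we determine what happens between the two extremes for Poisson traffic, the standard model of uncoordinated arrivals. That is, we ask how many streams a given accuracy costs.

\paragraph{Related Literature.}
Scheduling a single lock for known arrivals was studied by Passchyn et al.~\cite{passchyn}. The periodic setting is due to Golak et al.~\cite{golak}, which is the closest work to ours. They solve the periodic matching problem in polynomial time for fixed $k$, and they report the fit on real data for $k\le4$ and $n\le50$. They hypothesise that the fit on their data improves over longer horizons. We know of no earlier analysis of the optimal fit as a function of $k$.

Covering a set exactly by few arithmetic progressions is NP-complete by Heath~\cite{heath}, and fixed-parameter tractable by Bliznets, Nederlof and Szil\'agyi~\cite{bliznets}. Bast and Storandt~\cite{bast} use such covers to compress timetables. Chen, Lee and Negahban~\cite{chen} estimate periodic structure in a Poisson process, but they fit its intensity rather than its individual arrivals.

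The cost of matching random points to evenly spaced ones is classical, see Bobkov and Ledoux~\cite{bobkov}. Bounding a matching cost by a test function adapted to the data goes back to Ajtai, Koml\'os and Tusn\'ady~\cite{akt}. We find our test functions with the Gaussian projection argument of Rothvoss~\cite{rothvoss}, which builds on Giannopoulos~\cite{giannopoulos}. Our rounding step is a form of systematic sampling~\cite{madow}. The order $n/\varepsilon$, which we improve by a logarithm, is familiar from the approximation of Brownian motion by functions of small variation, see {\L}ochowski and Mi{\l}o\'s~\cite{lochowski}. Finally, our lower bound for arbitrary periods is an instance of the link between quantisation and small ball probabilities in Dereich et al.~\cite{dereich}.

\paragraph{Our Results.}
Consider $n$ independent uniform arrivals, and measure the average deviation per vessel in units of the mean inter-arrival time. Let $K(\varepsilon)$ be the least number of streams that achieves deviation at most $\varepsilon$ when all periods divide the horizon, as required in~\cite{golak}. Let $K^*(\varepsilon)$ be the same number without this requirement. Fix $\delta\in(0,1/4)$. For large $n$, each of the following bounds holds with probability at least $1-\delta$, where the positive constants $c$ and $C$ depend only on $\delta$.

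\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
 & Range & Lower bound & Upper bound\\
\midrule
$K(\varepsilon)$ & $Cn^{1/4}\le\varepsilon\le c\sqrt n$ & $c\sqrt n\log(\sqrt n/\varepsilon)$ & $C\sqrt n\log(\sqrt n/\varepsilon)$\\
$K(\varepsilon)$ & $n^\delta\le\varepsilon\le n^{1/4}/\log^2n$ & $cn/(\varepsilon\log n\log\log n)$ & $Cn/(\varepsilon\log n)$\\
$K^*(\varepsilon)$ & $n^\delta\le\varepsilon\le n^{1/4}$ & $cn/(\varepsilon^2\log n)$ & $Cn(\log n)/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{center}

Thus $K(n^\alpha)$ is $n^{1/2+o(1)}$ for $1/4<\alpha<1/2$ and $n^{1-\alpha+o(1)}$ for $0<\alpha<1/4$. The exponent jumps from $1/2$ to $3/4$.

A planner who keeps adding streams passes through four phases. The first $o(\sqrt n)$ streams are asymptotically no better than one, and they leave a deviation of order $\sqrt n$. The deviation then falls exponentially in $k/\sqrt n$ until it reaches order $n^{1/4}$. It stays there, up to logarithmic factors, until $k=n^{3/4}$. After that it falls roughly like $n/k$.

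The intuition is as follows. The cumulative traffic fluctuates at frequency $j$ with an amplitude of about $\sqrt n/j$ vessels. About $\sqrt n/j$ streams of frequency $j$ reproduce this fluctuation, and together they contain about $\sqrt n$ vessels. The vessels therefore run out near $j=\sqrt n$, where the remaining error is $n^{1/4}$. Higher frequencies must mostly be reached as harmonics of slower streams. But a prime frequency is a harmonic of only one kind of slower stream, the kind that consists of a single vessel. The last row of the table confirms that the barrier is arithmetic.

\medskip
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds on $K$. Section~\ref{sec:free} treats $K^*$, and Section~\ref{sec:conclusions} lists what remains open.

\paragraph{Preliminaries.}
Throughout, $\delta\in(0,1/4)$ is fixed, $n$ is sufficiently large in terms of $\delta$, and $\varepsilon\ge n^\delta$ is deterministic. The letters $c$ and $C$ stand for positive constants that depend at most on $\delta$ and may change between occurrences. We write $e(x)=\exp(2\pi\mathrm{i}x)$. Norms of functions are taken on $[0,1]$. A real trigonometric polynomial $f$ of period one and degree at most $L$, where $L\ge1$, satisfies
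\begin{equation}\label{eq:grid}
\|f'\|_\infty\le2\pi L\|f\|_\infty
\qquad\text{and}\qquad
\|f\|_\infty\le2\max_{x\in\mathcal G_L}|f(x)|,
\end{equation}
where $\mathcal G_L$ consists of $\lceil2\pi L\rceil\le8L$ equally spaced points modulo one. The first inequality is Bernstein's, and it implies the second. We use two facts from number theory, see~\cite{mv}. The interval $[M,2M)$ contains $\Theta(M/\log M)$ primes. For $x\ge1$ and $y\ge2$, the number of integers in $(1,x]$ without a prime factor up to $y$ is $O(x/\log y)$; we call this the \emph{sieve bound}.

\section{Fitting periodic patterns to random arrivals}\label{sec:model}

We state the problem in Section~\ref{sec:def} and reduce it to a Gaussian problem in Section~\ref{sec:gauss}.

\subsection{Problem definition}\label{sec:def}

Time is continuous, and we scale the horizon to $(0,1]$. The $n$ arrival times are independent and uniform, and $N(t)$ counts the arrivals in $(0,t]$.

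A \emph{stream} has a real \emph{frequency} $q\ge1$ and a \emph{phase} $\theta\in(0,1]$. Its \emph{matching points} are those times $(\theta+\ell)/q$ with $\ell\in\Z$ that lie in $(0,1]$. Thus its period is $1/q$, it has at most $\lceil q\rceil$ matching points, and the number of them in $(0,t]$ is within one of $qt$. A \emph{pattern} $\Gamma$ is a finite family of streams with exactly $n$ matching points in total. It is \emph{integral} if all frequencies are integers, which is the feasibility condition of~\cite{golak}. Let $A_\Gamma(t)$ count the matching points in $(0,t]$, with multiplicity.

The \emph{fit} of $\Gamma$ is the least total absolute deviation of a bijection between arrivals and matching points. The order-preserving bijection is optimal, which gives the standard identity~\cite{bobkov}
\[
\fit(\Gamma)=\|N-A_\Gamma\|_1 .
\]
There are $n$ vessels and the mean inter-arrival time is $1/n$. Hence $\fit(\Gamma)$ is also the average deviation per vessel in units of the mean inter-arrival time. We define $K(\varepsilon)$ as the least number of streams in an integral pattern with fit at most $\varepsilon$, and $K^*(\varepsilon)$ as the least number in any pattern with fit at most $\varepsilon$.

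\subsection{Passing to a Brownian bridge}\label{sec:gauss}

By the theorem of Koml\'os, Major and Tusn\'ady~\cite{kmt}, the arrivals can be coupled with a standard Brownian bridge $B$ such that $\sup_t|N(t)-nt-\sqrt nB(t)|\le C\log n$ with probability $1-o(1)$. Define $\fit_B(\Gamma)=\|A_\Gamma(t)-nt-\sqrt nB(t)\|_1$. Since $\varepsilon\ge n^\delta$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:kmt}
|\fit(\Gamma)-\fit_B(\Gamma)|\le\varepsilon/2\qquad\text{for all patterns }\Gamma.
\end{equation}

Let $\Psi$ be the $1$-periodic extension of $\sqrt n(B-\int_0^1B)$. Its Fourier series is
\begin{equation}\label{eq:fourier}
\Psi(t)=\sum_{j\ge1}\re\big(z_je(jt)\big),\qquad z_j=\frac{\sqrt{n/2}}{\pi\mathrm{i}j}\,\zeta_j,
\end{equation}
where the real and imaginary parts of all $\zeta_j$ are independent standard normal variables. The series converges in mean square for every $t$. For a fixed complex number $w$,
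\begin{equation}\label{eq:var}
\E\big(\re(z_jw)\big)^2=\frac{n|w|^2}{2\pi^2j^2}.
\end{equation}

The case of few streams is immediate.

\begin{lemma}\label{lem:few}
If $k=o(\sqrt n)$, then the optimal fit with at most $k$ streams, divided by $\sqrt n$, converges in distribution to $\|B\|_1$. This holds both for integral and for arbitrary patterns.
\end{lemma}
\begin{proof}
If the frequencies sum to $s$, then $|A_\Gamma(t)-st|\le k$ for all $t$. Taking $t=1$ gives $|n-s|\le k$. Hence every such pattern has a fit within $2k$ of $\|N(t)-nt\|_1$, and the claim follows from the coupling.
\end{proof}

In particular, for Poisson traffic of a given rate and a fixed number of streams, the deviation per vessel grows like the square root of the length of the horizon.

\section{Constructing periodic patterns}\label{sec:upper}

Section~\ref{sec:round} shows how to turn a sum of periodic functions into a pattern. We apply this to coarse fits in Section~\ref{sec:ucoarse} and to fine fits in Section~\ref{sec:ufine}.

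\subsection{Turning periodic functions into streams}\label{sec:round}

A \emph{component} is a triple $(q,k,F)$, where $q\ge1$ is real, $k$ is a positive integer, and $F$ is a continuous $1$-periodic function such that $kx+F(x)$ is non-decreasing. A family of components $(q_a,k_a,F_a)$ has \emph{size} $\sum_ak_a$, \emph{load} $\sum_ak_a\lceil q_a\rceil$ and \emph{profile} $P(t)=\sum_aF_a(q_at)$.

For a function $h$ on $[0,1]$, let $\beta h(t)=h(t)-(1-t)h(0)-th(1)$. The operator $\beta$ vanishes on affine functions, and $\beta\Psi=\sqrt nB$. For a random function $h$,
\begin{equation}\label{eq:beta}
\E\|\beta h\|_1\le2\sup_{t\in[0,1]}\big(\E h(t)^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:round}
Given $m$ components with load at most $n$ and profile $P$, there is a pattern $\Gamma$ with at most $1+\sum_ak_a$ streams and
\[
\fit_B(\Gamma)\le\|\beta(\Psi-P)\|_1+\sqrt m+1 .
\]
It is integral if all $q_a$ are integers.
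\end{lemma}
\begin{proof}
Let $U_1,\dots,U_m$ be independent and uniform on $[0,1)$, and put $G_a(x)=k_ax+F_a(x)+U_a$. This function is continuous and non-decreasing, and $G_a(x+1)=G_a(x)+k_a$. Hence $\lfloor G_a\rfloor$ is right-continuous and has exactly $k_a$ unit jumps in $(0,1]$, which repeat with period one. Use their positions as the phases of $k_a$ streams of frequency $q_a$. The number of matching points in $(0,t]$ of all these streams is
\[
A_0(t)=\sum_a\big(\lfloor G_a(q_at)\rfloor-\lfloor G_a(0)\rfloor\big).
\]
For every real $y$, the variable $\lfloor y+U_a\rfloor-y$ has mean zero and variance at most $1/4$. Therefore $A_0$ is the sum of an affine function, the profile $P$, and an error $\eta$ with $\E\eta(t)^2\le m/4$ for all $t$. By~\eqref{eq:beta}, we can fix the $U_a$ such that $\|\beta\eta\|_1\le\sqrt m$.

The bound on the load gives $A_0(1)\le n$. If the inequality is strict, add one stream of integer frequency $n-A_0(1)$. The result is a pattern $\Gamma$, and $A_\Gamma(t)-nt$ is within one of
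\[
A_0(t)-tA_0(1)=\beta A_0(t)=\beta P(t)+\beta\eta(t).
\]
Subtracting $\sqrt nB=\beta\Psi$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:recipe}
Consider a random family of components, determined by $B$, such that
\begin{itemize}
\item[(i)] there are at most $\varepsilon^2/64$ components,
\item[(ii)] the expected load is at most $\delta n/4$, and
\item[(iii)] $\E(\Psi(t)-P(t))^2\le(\delta\varepsilon/32)^2$ for all $t\in[0,1]$.
\end{itemize}
Let $S$ be its expected size. With probability at least $1-\delta$ we have $K^*(\varepsilon)\le1+4S/\delta$. If all frequencies are integers, the same holds for $K(\varepsilon)$.
\end{lemma}
\begin{proof}
By Markov's inequality and~\eqref{eq:beta}, each of three events has probability at most $\delta/4$: the load exceeds $n$, the size exceeds $4S/\delta$, or $\|\beta(\Psi-P)\|_1$ exceeds $\varepsilon/4$. If none occurs and~\eqref{eq:kmt} holds, then Lemma~\ref{lem:round} yields a fit of at most $\varepsilon/4+\varepsilon/8+1+\varepsilon/2\le\varepsilon$.
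\end{proof}

\subsection{Coarse fits}\label{sec:ucoarse}

The $j$-th \emph{tone} is the component with $q=j$, $F(x)=\re(z_je(x))$ and $k=1+\lfloor2\pi|z_j|\rfloor$. It contributes exactly the $j$-th term of~\eqref{eq:fourier} to the profile. Since $\E|z_j|\le\sqrt n/(\pi j)$, the first $m$ tones satisfy
\begin{equation}\label{eq:tones}
\E(\text{size})\le m+2\sqrt n(1+\log m),\qquad\E(\text{load})\le m^2+2m\sqrt n .
\end{equation}

\begin{theorem}\label{thm:ucoarse}
There is a constant $C_0=C_0(\delta)$ such that, for $C_0n^{1/4}\le\varepsilon\le\sqrt n/2$, we have $K(\varepsilon)\le C\sqrt n\log(\sqrt n/\varepsilon)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $D=(32/\delta)^2$ and take the first $m=\lceil Dn/\varepsilon^2\rceil$ tones. By~\eqref{eq:var}, we have $\E(\Psi(t)-P(t))^2\le n/m$, which gives condition (iii) of Lemma~\ref{lem:recipe}. Moreover, $m\le2D\sqrt n/C_0^2$. For large $C_0$, this gives (i), and by~\eqref{eq:tones} it also gives (ii). The expected size is at most $C\sqrt n\log(\sqrt n/\varepsilon)$ by~\eqref{eq:tones}.
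\end{proof}

\subsection{Fine fits}\label{sec:ufine}

For a finer fit, each component has to carry many terms of~\eqref{eq:fourier}. We make such a sum admissible by taking a running maximum. The correction is the workload of a queue, and the next lemma bounds it.

\begin{lemma}\label{lem:queue}
Let $X$ be a continuous, $1$-periodic, stationary and centred Gaussian process with $\E(X(x)-X(y))^2\le\sigma^2|x-y|$ for all $x,y$. For a positive integer $k$, define
\[
\xi(x)=\max_{u\ge0}\big(X(x-u)-X(x)-ku\big).
\]
Then $\xi$ is continuous, $1$-periodic and stationary, the function $kx+X(x)+\xi(x)$ is non-decreasing, and $\E\xi(0)^2\le C\sigma^4/k^2$.
\end{lemma}
\begin{proof}
By periodicity, the maximum may be restricted to $u\le1$, which gives the first three properties. Monotonicity follows from $kx+X(x)+\xi(x)=\max_{y\le x}(ky+X(y))$.

Let $V(h)=\max_{0\le u\le h}|X(-u)-X(0)|$. This is at most the sum over $\ell\ge0$ of the largest absolute increment of $X$ on the $2^\ell$ dyadic subintervals of $[-h,0]$. Hence
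\[
\big(\E V(h)^6\big)^{1/6}\le C\sum_{\ell\ge0}2^{\ell/6}\sigma(2^{-\ell}h)^{1/2}\le C\sigma\sqrt h .
\]
Put $h_i=2^i\sigma^2/k^2$. If the maximum that defines $\xi(0)$ is attained in $[h_{i-1},h_i]$, then $0\le\xi(0)\le V(h_i)-kh_{i-1}$, and so $\xi(0)^2\le V(h_i)^6/(kh_{i-1})^4$. Therefore
\[
\E\xi(0)^2\le\E V(h_0)^2+\sum_{i\ge1}\frac{\E V(h_i)^6}{(kh_{i-1})^4}\le\frac{C\sigma^4}{k^2}\sum_{i\ge0}2^{-i}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ufine}
For $n^\delta\le\varepsilon\le n^{1/4}$, we have $K(\varepsilon)\le Cn/(\varepsilon\log n)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
We define the components first and then verify the conditions of Lemma~\ref{lem:recipe}.

\medskip\noindent\emph{Construction.}
Let $Q=\lfloor\varepsilon\rfloor$. Assign each integer $j>Q$ to its largest divisor that is at most $Q$. For $1\le q\le Q$, let $\mathcal R_q$ be the set of quotients $j/q$ over all $j$ assigned to $q$.

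Every $r\in\mathcal R_q$ exceeds one. Each prime factor $p$ of $r$ satisfies $pq>Q$, because $pq$ divides $qr$. By the sieve bound, $\mathcal R_q$ has at most $\rho_qx$ elements up to any $x>0$, where $\rho_q=C/\log Q$ for $q\le\sqrt Q$ and $\rho_q=1$ otherwise. The processes
\[
X_q(x)=\sum_{r\in\mathcal R_q}\re\big(z_{qr}e(rx)\big)
\]
are independent and stationary. For $u>0$, Equation~\eqref{eq:var} gives
\[
\E\big(X_q(x+u)-X_q(x)\big)^2\le\frac{2n}{q^2}\sum_{r\in\mathcal R_q}\min(u^2,r^{-2})
\le\frac{2n}{q^2}\int_{1/u}^\infty\frac{2\rho_qy}{y^3}\,dy=\frac{4\rho_qn}{q^2}\,u .
\]
So $X_q$ has a continuous version, and Lemma~\ref{lem:queue} applies with $\sigma_q^2=4\rho_qn/q^2$.

Let $\kappa=Dn/(\varepsilon\log Q)$ for a large constant $D$. Put $k_q=\lceil\kappa q^{-4/3}\rceil$, and let $\xi_q$ be the resulting correction. We take the first $Q$ tones and the components $(q,\,k_q,\,X_q+\xi_q-\E\xi_q(0))$ for $1\le q\le Q$.

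\medskip\noindent\emph{Accuracy.}
For each $t$, the difference $P(t)-\Psi(t)$ is almost surely the sum of the independent centred variables $\xi_q(qt)-\E\xi_q(0)$. Its variance is at most
\[
C\sum_{q\le Q}\frac{\sigma_q^4}{k_q^2}\le\frac{Cn^2}{\kappa^2}\sum_{q\le Q}\rho_q^2q^{-4/3}
\le\frac{Cn^2}{\kappa^2}\Big(\frac1{\log^2Q}+Q^{-1/6}\Big)\le\frac{C\varepsilon^2}{D^2},
\]
where $C$ does not depend on $D$. This gives (iii) for large $D$.

\medskip\noindent\emph{Load and size.}
There are $2Q$ components, so (i) holds. By~\eqref{eq:tones}, the expected load is $O(\kappa Q^{2/3}+Q^2+Q\sqrt n)=o(n)$, so (ii) holds. The expected size is $O(\kappa+\sqrt n\log n)$, which is $O(n/(\varepsilon\log n))$ in the given range.
\end{proof}

\section{Certifying that many streams are necessary}\label{sec:lower}

We bound $K$ from below with test functions that are large on the arrivals and small on every stream. Section~\ref{sec:test} provides the tools, and Sections~\ref{sec:lcoarse} and~\ref{sec:lfine} treat coarse and fine fits.

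\subsection{Test functions}\label{sec:test}

For a finitely supported complex sequence $y=(y_j)_{j\ge1}$ and an integer $q\ge1$, define
\[
f_y^{[q]}(\theta)=\sum_{r\ge1}\re\big(y_{qr}e(r\theta)\big),\qquad f_y=f_y^{[1]},\qquad
\langle y,\zeta\rangle=\sum_j\re(\bar y_j\zeta_j).
\]

\begin{lemma}\label{lem:dual}
Assume~\eqref{eq:kmt}, and let $\Gamma$ be an integral pattern with frequencies $q_1,\dots,q_k$ and fit at most $\varepsilon$. Then every $y$ satisfies
\[
\sqrt{n/2}\,\langle y,\zeta\rangle\le\sum_{i=1}^kq_i\big\|f_y^{[q_i]}\big\|_\infty+2\varepsilon\|f_y'\|_\infty .
\]
\end{lemma}
\begin{proof}
The sum of $e(jt)$ over the matching points of a stream $(q,\theta)$ equals $q\,e(j\theta/q)$ if $q$ divides $j$, and zero otherwise. Hence the sum of $f_y$ over all matching points is $\sum_iq_if_y^{[q_i]}(\theta_i)$. Since $f_y$ has mean zero and $A_\Gamma(t)-nt$ vanishes at $0$ and $1$, integration by parts shows that this sum also equals $-\int_0^1f_y'(t)(A_\Gamma(t)-nt)\,dt$.

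On the other hand, \eqref{eq:fourier} gives $-\int_0^1f_y'\sqrt nB=\sqrt{n/2}\,\langle y,\zeta\rangle$. The two integrals differ by at most $\|f_y'\|_\infty\fit_B(\Gamma)\le2\varepsilon\|f_y'\|_\infty$.
\end{proof}

The next lemma is a variant of the argument of Rothvoss~\cite{rothvoss}. Its proof uses two classical inequalities for a standard Gaussian vector $g$. By \v{S}id\'ak's inequality~\cite{sidak}, the probability that $g$ lies in an intersection of symmetric slabs is at least the product of the probabilities of the slabs. By Gaussian concentration~\cite{ledoux}, a $1$-Lipschitz function of $g$ exceeds its mean by $s\ge0$ or more with probability at most $\exp(-s^2/2)$.

\begin{lemma}\label{lem:project}
Let $v_1,\dots,v_m\in\R^d$ and $\tau_1,\dots,\tau_m\ge2$, with $\sum_i\exp(-\tau_i^2/2)\le d/256$. Let $g$ be standard Gaussian in $\R^d$. With probability at least $1-2\exp(-d/128)$, there is $y\in\R^d$ with $\langle y,g\rangle\ge d/4$ and $|\langle y,v_i\rangle|\le\tau_i|v_i|$ for all $i$.
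\end{lemma}
\begin{proof}
Let $y$ be the point closest to $g$ that satisfies all $m$ constraints, and let $Z=|g-y|$. The vector $g$ satisfies constraint $i$ with probability at least $1-\exp(-\tau_i^2/2)\ge\exp(-2\exp(-\tau_i^2/2))$. By \v{S}id\'ak's inequality, $\Pr(Z=0)\ge\exp(-d/128)$.

The variable $Z$ is a $1$-Lipschitz function of $g$. Concentration for $-Z$ therefore gives $\E Z\le\sqrt d/8$, and concentration for $Z$ gives $\Pr(Z>\sqrt d/4)\le\exp(-d/128)$. The Chernoff bound for the chi-squared distribution gives $\Pr(|g|<3\sqrt d/4)\le\exp(-d/16)$. Outside these two events, $\langle y,g\rangle\ge|g|(|g|-Z)\ge3d/8$.
\end{proof}

We apply the lemma to $g=(\zeta_j)_{j\in J}$ for a finite set $J$, so that $d=2|J|$.

\subsection{Coarse fits}\label{sec:lcoarse}

\begin{theorem}\label{thm:lcoarse}
There is a constant $c_0=c_0(\delta)>0$ such that, for $n^\delta\le\varepsilon\le c_0\sqrt n$, we have $K(\varepsilon)\ge c\sqrt n\log(\sqrt n/\varepsilon)$ with probability at least $1-\delta$.
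\end{theorem}
\begin{proof}
We build one test function for each dyadic range of frequencies and then add them up.

\medskip\noindent\emph{One range.}
Let $M$ be a power of two, and consider sequences $y$ supported on $[M,2M)$, so that $d=2M$. For $q<2M$, put $L=2M/q$. The polynomial $f_y^{[q]}$ has degree at most $L$, and for each $\theta$ the linear form $y\mapsto f_y^{[q]}(\theta)$ has norm at most $\sqrt L$. We constrain this form with $\tau=DL^{1/4}$ at every $\theta\in\mathcal G_L$. Here $D\ge2$ is an absolute constant such that $8L\exp(-D^2\sqrt L/2)\le1/256$ for all $L\ge1$.

There are fewer than $d$ values of $q$, so Lemma~\ref{lem:project} applies. With probability at least $1-2\exp(-M/64)$, the lemma and~\eqref{eq:grid} yield a sequence $y^M$ with
\[
\langle y^M,\zeta\rangle\ge M/2\qquad\text{and}\qquad\big\|f_{y^M}^{[q]}\big\|_\infty\le2D(2M/q)^{3/4}\quad\text{for all }q<2M.
\]
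For $q\ge2M$, the polynomial $f_{y^M}^{[q]}$ vanishes.

\medskip\noindent\emph{All ranges.}
Let $m=\sqrt n/\varepsilon\ge1/c_0$, and let $y=\sum_My^M/M$, where $M$ runs over the powers of two in $[\sqrt m,m]$. If $c_0$ is small, then all these $y^M$ exist with probability at least $1-\delta/2$, and $\langle y,\zeta\rangle\ge(\log m)/4$. For every $q$,
\[
q\big\|f_y^{[q]}\big\|_\infty\le4D\sum_{M>q/2}\Big(\frac q{2M}\Big)^{1/4}\le C .
\]
By~\eqref{eq:grid}, we also have $\|f_y'\|_\infty\le8\pi D\sum_M(2M)^{3/4}\le Cm^{3/4}$. Both constants are absolute. Lemma~\ref{lem:dual} now gives
\[
\tfrac14\sqrt{n/2}\,\log m\le CK(\varepsilon)+C\varepsilon m^{3/4}=CK(\varepsilon)+C\sqrt n\,m^{-1/4}.
\]
For small $c_0$, the last term is at most half of the left-hand side, which proves the theorem.
\end{proof}

\subsection{Fine fits}\label{sec:lfine}

We now use the fact that the frequencies of an integral pattern sum to $n$.

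\begin{theorem}\label{thm:lfine}
For $n^\delta\le\varepsilon\le n^{1/4}/\log^2n$, with probability $1-o(1)$,
\[
K(\varepsilon)\ge\frac{cn}{\varepsilon\log n\log\log n}.
\]
\end{theorem}
\begin{proof}
For a small absolute constant $\gamma>0$, let
\[
M=\Big\lfloor\frac{\gamma n}{\varepsilon^2\log n\log\log n}\Big\rfloor .
\]
For large $n$ we have $\sqrt n\log^2n\le M\le n$. Let $J$ be the set of primes in $[M,2M)$, and put $s=|J|$. Then $s=\Theta(M/\log n)$ with absolute constants. In particular, $s/\sqrt n\to\infty$.

Consider sequences $y$ supported on $J$, so that $d=2s$. We constrain each real coordinate of $y$ with $\tau=4$. For each $\theta\in\mathcal G_{2M}$, we constrain the form $y\mapsto f_y(\theta)$, which has norm $\sqrt s$, with $\tau=2\sqrt{\log\log n}$. Lemma~\ref{lem:project} applies because $d\exp(-8)+16M/\log^2n\le d/256$. With probability $1-o(1)$, we obtain $y$ such that
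\[
\langle y,\zeta\rangle\ge s/2,\qquad|y_p|\le6\ \text{ for all }p\in J,\qquad\|f_y\|_\infty\le H:=4\sqrt{s\log\log n}.
\]

Since $J$ consists of primes, $f_y^{[q]}$ vanishes unless $q=1$ or $q\in J$. In Lemma~\ref{lem:dual}, a stream of frequency one contributes at most $H$. A stream of frequency $p\in J$ contributes at most $6p$, so these streams together contribute at most $6n$. Finally, $\|f_y'\|_\infty\le4\pi MH$ by~\eqref{eq:grid}. Hence
\[
\tfrac13s\sqrt n\le K(\varepsilon)H+6n+8\pi\varepsilon MH .
\]
The term $6n$ is $o(s\sqrt n)$. For the last term, we have
\[
\frac{\varepsilon MH}{s\sqrt n}\le C\Big(\frac{\varepsilon^2M\log n\log\log n}{n}\Big)^{1/2}\le C\sqrt\gamma
\]
with an absolute constant $C$. For small $\gamma$, we conclude that
\[
K(\varepsilon)\ge\frac{s\sqrt n}{6H}=\frac1{24}\Big(\frac{sn}{\log\log n}\Big)^{1/2}\ge\frac{cn}{\varepsilon\log n\log\log n}.\qedhere
\]
\end{proof}

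\begin{corollary}\label{cor:plateau}
With probability at least $1-2\delta$, the following holds for all $k$ with $C\sqrt n\log n\le k\le n^{3/4}$. The optimal fit of an integral pattern with at most $k$ streams lies between $n^{1/4}/\log^2n$ and $C_0n^{1/4}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:ucoarse} gives $K(C_0n^{1/4})\le C\sqrt n\log n$. Theorem~\ref{thm:lfine} gives $K(n^{1/4}/\log^2n)\ge cn^{3/4}\log n/\log\log n$, which exceeds $n^{3/4}$.
\end{proof}

\section{Allowing arbitrary periods}\label{sec:free}

We finally drop the requirement that periods divide the horizon. Every high frequency can then be reached through the harmonics of a small set of real frequencies. Section~\ref{sec:ufree} gives the construction, and Section~\ref{sec:lfree} shows that it is optimal up to logarithmic factors.

\subsection{Upper bound}\label{sec:ufree}

\begin{theorem}\label{thm:ufree}
For $n^\delta\le\varepsilon\le n^{1/4}$, we have $K^*(\varepsilon)\le Cn(\log n)/\varepsilon^2$ with probability at least $1-\delta$.
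\end{theorem}
\begin{proof}
We again use Lemma~\ref{lem:recipe}. Let $D$ be a large constant; the constants $C$ in this proof do not depend on it. Put $Q=\lfloor\varepsilon^2/(D^2\log n)\rfloor$, so that $n^\delta\le Q\le\sqrt n/\log n$. Choose $M$ such that $M/Q$ is a power of two and $Dn/\varepsilon^2\le M<2Dn/\varepsilon^2$. Then $2Q\le M\le n$.

\medskip\noindent\emph{Construction.}
For $R\in\{1,2,4,\dots,M/(2Q)\}$ and $a\in\Z$, let $q_{R,a}=Q+a/(4R)$. Fix a smooth function $w$ that equals one on $[0,1]$ and vanishes outside $[-1/2,3/2]$. Its transform $\hat w(x)=\int w(t)e(-xt)\,dt$ decays faster than every power of $|x|$.

Consider an integer $j$ with $RQ\le j<2RQ$. Put $r_j=\lfloor j/Q\rfloor$ and $L_j=4R/r_j\in(2,4]$. Expand $w(t)e((j-r_jQ)t)$ in a Fourier series on an interval of length $L_j$ that contains $[-1/2,3/2]$, and multiply by $e(r_jQt)$. Since $r_jQ+a/L_j=r_jq_{R,a}$, we obtain for $t\in[0,1]$ that
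\begin{equation}\label{eq:resample}
e(jt)=\sum_{a\in\Z}w_{j,a}\,e(r_jq_{R,a}t),\qquad w_{j,a}=\frac1{L_j}\,\hat w\Big(\frac a{L_j}-(j-r_jQ)\Big).
\end{equation}
For $-2Q\le a\le6Q$, define
\[
F_{R,a}(x)=\sum_{RQ\le j<2RQ}\re\big(z_jw_{j,a}e(r_jx)\big),\qquad k_{R,a}=1+\big\lfloor\|F_{R,a}'\|_\infty\big\rfloor .
\]
We take the first $Q-1$ tones and all components $(q_{R,a},k_{R,a},F_{R,a})$ with $-2Q\le a\le6Q$. The frequencies of the latter lie in $[Q/2,5Q/2]$. There are at most $CQ\log n\le C\varepsilon^2/D^2$ components, so (i) holds for large $D$.

\medskip\noindent\emph{Accuracy.}
The profile is obtained from~\eqref{eq:fourier} by dropping the terms $j\ge M$ and by truncating~\eqref{eq:resample} for $Q\le j<M$. In the omitted terms of~\eqref{eq:resample}, the arguments of $\hat w$ have absolute value at least $Q/2$ and are at least $1/4$ apart. Since $Q\ge n^\delta$, these terms sum to at most $1/n$ in absolute value. By~\eqref{eq:var},
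\[
\E(\Psi(t)-P(t))^2\le n/M+1/n\le2\varepsilon^2/D,
\]
which gives (iii) for large $D$.

\medskip\noindent\emph{Load and size.}
Fix $R$ and $a$. For each of the $R$ values of $r_j$, the corresponding arguments of $\hat w$ are spaced by one, so the numbers $|w_{j,a}|^2$ sum to at most $C$. As $r_j/j\le1/Q$, Equation~\eqref{eq:var} shows that $F_{R,a}'(x)$ is a centred Gaussian variable of variance at most $CRn/Q^2$. By~\eqref{eq:grid}, the norm $\|F_{R,a}'\|_\infty$ is at most twice the largest absolute value among at most $16R$ such variables. Hence
\[
\E k_{R,a}\le1+C\sqrt{Rn\log n}/Q\le C\sqrt{Rn\log n}/Q .
\]
Summing over $a$ and $R$, these components have expected size at most
\[
C\sqrt{nM(\log n)/Q}\le CD^{3/2}n(\log n)/\varepsilon^2 .
\]
Their load is at most $3Q$ times their size, so its expectation is at most $C\sqrt{nMQ\log n}\le Cn/\sqrt D$. By~\eqref{eq:tones}, the tones add $o(n)$ to the expected load and at most $C\sqrt n\log n\le Cn(\log n)/\varepsilon^2$ to the expected size. Thus (ii) holds for large $D$, and the theorem follows.
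\end{proof}

\subsection{Lower bound}\label{sec:lfree}

\begin{theorem}\label{thm:lfree}
For $n^\delta\le\varepsilon\le n^{1/4}$, we have $K^*(\varepsilon)\ge cn/(\varepsilon^2\log n)$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
The matching points of a stream form an arithmetic progression with at most $n$ terms. Round its first and last term up to multiples of $1/n$, and space the other terms evenly between them. This leaves at most $n^3$ possibilities per stream and moves every point by at most $1/n$. So it changes $A_\Gamma$ by at most one in the norm $\|\cdot\|_1$. Hence there is a deterministic family of at most $n^{4k}$ functions with the following property. If~\eqref{eq:kmt} holds and $K^*(\varepsilon)\le k$, then some member $h$ satisfies $\|\sqrt nB-h\|_1\le2\varepsilon$.

Fix $h$, and split $[0,1]$ into $m=\lfloor n/(100\varepsilon)^2\rfloor$ equal intervals. Let $\chi_b$ take the values $1,-1,-1,1$ on the four quarters of interval $b$, and zero elsewhere. It is orthogonal to affine functions. Writing $B(t)=W(t)-tW(1)$ for a Brownian motion $W$, we get
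\[
Y_b:=\sqrt n\int_0^1\chi_bB=-\sqrt n\int_0^1\Big(\int_0^t\chi_b\Big)\,dW(t).
\]
The integrands have disjoint supports, so the $Y_b$ are independent Gaussian variables of variance $n/(48m^3)$. If $\|\sqrt nB-h\|_1\le2\varepsilon$, then $(Y_1,\dots,Y_m)$ lies in a fixed $\ell_1$-ball of radius $2\varepsilon$. Multiplying the largest density by the volume of the ball bounds the probability of this event by
\[
\big(3\sqrt{m^3/n}\big)^m\,\frac{(4\varepsilon)^m}{m!}\le\big(33\varepsilon\sqrt{m/n}\big)^m\le\exp(-m).
\]
A union bound with $k=\lfloor m/(8\log n)\rfloor$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied how many periodic streams are needed to describe Poisson traffic. When periods must divide the horizon, the fit stalls near $n^{1/4}$ mean inter-arrival times over a polynomially long range of stream counts. The divisibility condition is responsible. With $n^{3/4}$ streams, the best integral pattern has fit $n^{1/4+o(1)}$, whereas the best arbitrary pattern has fit $n^{1/8+o(1)}$.

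For practice, the results give a baseline. A small number of streams can fit a long arrival record well only if the traffic is markedly more regular than a Poisson process. Our bounds are asymptotic, however, and they make no numerical prediction for the fifty or so vessels per day and direction considered in~\cite{golak}. It would be useful to extend them to arrival rates that vary over the day, and to mixtures of scheduled and unscheduled vessels.

On the theoretical side, three gaps remain. We have not determined how $K$ passes from order $\sqrt n\log n$ to order $n^{3/4}$ inside the window $n^{1/4}/\log^2n<\varepsilon<C_0n^{1/4}$. Theorems~\ref{thm:ufine} and~\ref{thm:lfine} differ by a factor $\log\log n$. Theorems~\ref{thm:ufree} and~\ref{thm:lfree} differ by a factor $\log^2n$.

\end{document}
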